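# The Cost of Comparing Paths: A Complexity Classification for HyperSL[SPE] and HyperLTL

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper Strategy Logic (HyperSL) compares the outcomes of several strategy profiles. Model checking is decidable for its fragment HyperSL[SPE], but the cost is a tower of exponentials that grows with the number of quantifier blocks. We determine exactly which comparisons cause this growth.

For every finite set Γ of ω-regular relations on traces, we consider the formulas whose body is a Boolean combination of single-path LTL formulas and Γ-comparisons between propositional signals. The number of blocks is unrestricted. Model checking is elementary if and only if every comparison in Γ is *online*. This means that it depends on each trace only through finitely many ω-regular properties and boundedly many positions, which a finite automaton marks as they occur.

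For fixed formulas, the worst-case complexity of such a fragment is P, EXPSPACE, or non-elementary. For HyperLTL the boundary lies elsewhere: the positions may be chosen in hindsight, and the three cases are NL, the polynomial hierarchy, and non-elementary. It is decidable which case applies.

## 1 Introduction

Logics for strategic hyperproperties quantify over the strategies of agents and relate several executions in one temporal formula. Beutner and Finkbeiner [3] introduced HyperSL as such a logic. They proved that its model-checking problem is undecidable and identified a decidable fragment, HyperSL[SPE], in which each block of strategy quantifiers constructs one path. With $m$ blocks, model checking is in $2m$-EXPTIME and is $(2m-1)$-EXPSPACE-hard.

These bounds count blocks and ignore how the paths are compared. Yet the motivating specifications often compare very little. The optimal planning formula of [3] is

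$$\exists x.\forall y.\exists z.\ \forall a.\forall b.\forall c.\ \big(\neg \mathit{goal}_{\pi'}\ \mathsf U\ \mathit{goal}_{\pi}\big)\,[\pi:(x,y,z),\ \pi':(a,b,c)].$$

Its body asks only which path reaches the goal first. A robustness requirement might instead use $\mathsf G(\mathit{err}_\pi\to\mathsf F\,\mathit{err}_{\pi'})$, which says that the last error on $\pi$ is no later than the last error on $\pi'$. Both bodies extract a single number from each path, so one may hope that the tower of exponentials disappears for both.

It disappears for the first but not for the second. With first-occurrence comparisons, every fixed formula can be checked in exponential space, however many blocks it has. With last-occurrence comparisons, there is no elementary bound. If the blocks are plain path quantifiers, as in HyperLTL [9], the difference vanishes and both lie in the polynomial hierarchy (PH).

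**Comparisons.** Beutner and Finkbeiner propose, as a route to further decidability results, to analyze how a body relates its path variables. We carry out such an analysis for complexity, and do so for all ω-regular comparisons. Three classes emerge:

**(1)** *Separable* comparisons depend on finitely many properties of each path.

**(2)** *Online* comparisons may also use boundedly many positions that are recognized when they occur.

**(3)** *Timed* comparisons may use boundedly many positions that are defined in hindsight.

**Classification.** Table 1 gives our main result, which is stated precisely as Theorem 1. It classifies the fragments generated by a set of comparisons. An individual formula may be easier than its fragment.

| Comparisons | Example | HyperLTL | HyperSL[SPE] |
|---|---|---|---|
| separable | $\mathsf F a_\pi\to\mathsf F a_{\pi'}$ | NL | P |
| online, not separable | $\neg a_{\pi'}\,\mathsf U\,a_\pi$ | PH | EXPSPACE |
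| timed, not online | $\mathsf G(a_\pi\to\mathsf F a_{\pi'})$ | PH | non-elementary |
| not timed | $\mathsf G(a_\pi\leftrightarrow a_{\pi'})$ | non-elementary | non-elementary |

*Table 1: Model checking for fixed formulas with arbitrarily many blocks, measured in the size of the system.*

**Model Checking.** The algorithm of [3] determinizes an automaton for each block. For online comparisons, we track only a period in time (Section 6). Each block multiplies this period by a factor that does not depend on the period itself, so the exponentials do not stack.

**Lower Bounds.** A comparison outside one of the three classes contains a simple pattern of words, which we call a *probe* (Section 5). We derive all lower bounds beyond NL and P from these probes (Section 7). They therefore hold for every comparison in the corresponding row.

## 2 Related Work

Model checking for HyperLTL is TOWER-complete [13, 15]. For HyperATL\*, which embeds into HyperSL[SPE], strategic quantifiers can cost two exponentials each, also in the size of the system [2]. These lower bounds use comparisons of whole traces. Bonakdarpour and Finkbeiner [4] obtain lower complexities by restricting the system to be acyclic or tree-shaped. We restrict neither the system nor the alternation, and we know of no earlier classification by comparison relation for these logics.

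The closest upper bound is due to Chatterjee and Doyen [8]. They extend CTL with operators that synchronize paths at a common time, and place model checking in $\mathrm{P}^{\mathrm{NP}^{\mathrm{NP}}}$. Our PH bounds use the same two devices, matrix squaring and Chinese remaindering, which go back to [18]. Bruyère, Grandmont and Raskin [5] study equilibria under ω-regular preferences. They treat particular solution concepts rather than arbitrary nesting of quantifiers.

Our structure theorem builds on the analysis of ω-regular equivalences by Kaiser, Rubin and Bárány [11] and on the structure of sparse regular languages [19]. Lemma 1 is a variant of the shuffling argument in [11], for which we give a short proof. The lower bounds use Stockmeyer's yardsticks [17], the backward simulation of machines by alternation [7], and Lynch's evaluation of expressions with a counter [12]. Evaluating a very long computation through a narrow memory is an idea of Cai and Furst [6]. Summarizing one period of a time-dependent parity game appears in [1].

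The main new ingredients are the online class, its exponential-space algorithm, and the matching hardness results on both sides of its boundary.

## 3 Preliminaries

We write $u(j)$ for the $j$th letter of a word, counting from $0$, and $u[i,j)$ for a factor. We write $u=^*v$ if $u$ and $v$ differ at finitely many positions. Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$.

We use the following standard facts [14]. Monadic second-order logic (MSO) over $(\mathbb N,<)$ is decidable and defines exactly the ω-regular relations. These are recognized by deterministic parity automata (DPAs) and by finite ω-semigroups. Every nonempty ω-regular set contains an ultimately periodic word.

**Concurrent Game Structures.** A CGS is a tuple $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$. It has finite sets of states and actions, a transition table $\kappa:S\times\mathbb A^{\mathit{Agts}}\to S$, and a labeling $L:S\to2^{\mathit{AP}}$. A strategy is a function $S^+\to\mathbb A$. One strategy per agent determines a path from $s_0$, and the labels along this path form its *trace*.

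**HyperSL[SPE].** A formula has the form

$$\varphi=\flat_1\cdots\flat_m.\ \psi\,[\pi_i:\vec x_i]_{i=1}^m .$$

Each $\flat_i$ is a block of strategy quantifiers, and $\vec x_i$ assigns to each agent a variable of $\flat_i$. The path $\pi_i$ is the outcome of $\vec x_i$, and the body $\psi$ is evaluated on the $m$ traces. We do not consider nested state formulas.

A block is *simple* if all its quantifiers have the same type. It then ranges over the paths of a graph on $S$. We identify HyperLTL with the formulas whose blocks are all simple.

**Step Games.** In the *step game* of a block, Eve and Adam build a path. In each step they choose one action per variable, in the order of the block. Eve chooses for existential variables and Adam for universal ones. The profile and $\kappa$ then determine the next state.

**Proposition 1** ([3, Prop. 2]). *Let $\Omega\subseteq S^\omega$ be ω-regular. The statement "$\flat$. the outcome of $\vec x$ lies in $\Omega$" holds if and only if Eve wins the step game with objective $\Omega$.*

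## 4 Comparisons and Their Classification

A *comparison* is an ω-regular relation $R\subseteq(\Sigma^\omega)^n$, where $\Sigma=2^I$ for a finite set $I$. A *signal* $f$ assigns a propositional formula over $\mathit{AP}$ to each element of $I$. It turns a path $\pi$, letter by letter, into a word $f(\pi)\in\Sigma^\omega$.

**Definition 1.** Let Γ be a set of comparisons. A *Γ-formula* is a formula as above whose body is a Boolean combination of LTL formulas over one path variable each, and of atoms $R(f_1(\pi_{i_1}),\dots,f_n(\pi_{i_n}))$ with $R\in\Gamma$.

If the members of Γ are LTL-definable, then Γ-formulas are ordinary HyperSL[SPE] formulas. Conversely, each formula of Section 3 is a Γ-formula when Γ consists of its body.

For a coordinate $j$ of $R$, write $u\mathrel{E^R_j}v$ if replacing $u$ by $v$ in coordinate $j$ never changes the truth of $R$. This is an ω-regular equivalence. By changing one coordinate at a time, we see that $R$ depends only on the classes of its arguments.

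An *instant* is a function $\tau:\Sigma^\omega\to\mathbb N$ with an MSO-definable graph. A *monitor* has two parts:

- a deterministic Mealy machine that marks at most $k$ positions of every word, for some $k$;
- a finite partition of $\Sigma^\omega$ into ω-regular *cells*.

The *summary* of a word consists of its marked positions and its cell.

Finitely many monitors can be merged into one. The merged machine marks a position if any component does. Its cell records the component cells and, for each $i$, which components made the $i$th mark.

**Definition 2.** An ω-regular equivalence is

- *separable* if the class of a word is determined by its cell in some finite ω-regular partition;
- *online* if the class is determined by the summary of some monitor;
- *timed* if the class is determined by the values of finitely many instants.

A set Γ has one of these properties if every $E^R_j$ with $R\in\Gamma$ has it.

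Separable implies online, and online implies timed.

**Example 1.** The comparison $\neg a_{\pi'}\,\mathsf U\,a_\pi$ is online: the monitor marks the first $a$.

The comparison $\mathsf G(a_\pi\to\mathsf Fa_{\pi'})$ is timed. It depends only on whether $a$ occurs never, finitely often, or infinitely often, and in the second case on its last position. It is not online. Every monitor has a prefix after which it never marks again, and infinitely many classes remain possible after that prefix.

Trace equality is not timed, because a timed equivalence has only countably many classes. △

**Theorem 1.** *Let Γ be a finite set of comparisons. The complexity of checking a fixed Γ-formula on a given CGS is as in Table 1, with the entries read as follows.*

1. *NL, P, EXPSPACE: every formula is in this class, and some formula is complete for it.*
2. *PH: every formula is in PH, and for each level of PH some formula is hard for that level.*
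3. *Non-elementary: for each $h$, some formula is $h$-EXPSPACE-hard.*

*In cases 1 and 2, model checking is elementary even when the formula is part of the input. The row of Γ is computable from automata for its members.*

The lower bounds use two agents and only the blocks $\exists\exists$, $\forall\forall$, $\exists\forall$ and $\forall\exists$. These are HyperATL\* quantifiers, so the last column also holds for the version of HyperATL\* defined in [3].

The equilibrium example in [3] compares the first times at which *LTL formulas* hold. This extra freedom has a sharp effect.

**Corollary 1.** *Suppose that signals may be defined by single-path LTL formulas. Then the HyperLTL column of Table 1 is unchanged. The HyperSL[SPE] entry is P if Γ is separable and non-elementary otherwise.*

## 5 The Structure of Comparisons

Fix an ω-regular equivalence $E$ on $\Sigma^\omega$. Below, $x,y_0,y_1$ are nonempty words with $|y_0|=|y_1|$, and $z$ is ultimately periodic. For a finite or infinite bit string $b$, let $y_b=y_{b(0)}y_{b(1)}\cdots$.

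**Definition 3.** These words form

- a *flag probe* if the words $xy_0^nz$, for $n\in\mathbb N$, are pairwise inequivalent;
- a *last probe* if, for finite $b,b'$ that both contain a $1$, the relation $xy_bz\mathrel E xy_{b'}z$ implies that their last $1$s are at the same position;
- a *finite data probe* if the words $xy_bz$, for $b\in\{0,1\}^*$, are pairwise inequivalent;
- a *tail data probe* if, for infinite $b,b'$, the relation $xy_b\mathrel E xy_{b'}$ implies $b=^*b'$.

**Theorem 2.**

1. *If $E$ is not timed, it has a data probe of one of the two kinds.*
2. *If $E$ is timed but not online, it has a last probe.*
3. *If $E$ is timed but not separable, it has a flag probe.*

Let $\mathit{Per}_p$ be the set of words that are eventually periodic with period $p$. Call $E$ *covered* if, for some $p$, every class meets $\mathit{Per}_p$.

**Lemma 1.** *If $E$ is not covered, it has a tail data probe.*

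*Proof.* Let $\eta$ be a morphism into a finite ω-semigroup recognizing $E$, and let $M$ be the size of that ω-semigroup. For each $p$, the words that are inequivalent to all of $\mathit{Per}_p$ form a nonempty ω-regular set. So we can choose ultimately periodic words $u_0,\dots,u_M$ such that $u_j$ is inequivalent to all of $\mathit{Per}_{p_j}$, where $p_j$ is a common period of $u_0,\dots,u_{j-1}$.

Write $u_j=x_jv_j^\omega$, with all $|x_j|$ equal, all $|v_j|$ equal, and every $\eta(v_j,v_j)$ idempotent. Two of these idempotents coincide, say $\eta(v_i,v_i)=\eta(v_j,v_j)=e$ with $i<j$. Put

$$x=x_jv_j,\qquad s=\eta(x,x),\qquad f=\eta(v_i,v_j).$$

Then $se=s$, and $xv_i^\omega$ is inequivalent to $xv_j^\omega=u_j$.

The pair $(xv_i^\omega,\ x(v_iv_j)^\omega)$ has value $s(ef)^\omega$. The pair $(x(v_iv_j)^\omega,\ xv_j^\omega)$ has value $s(fe)^\omega=se(fe)^\omega=s(ef)^\omega$. By transitivity, this common value is rejecting.

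Let $a_0=v_iv_i$ and $a_1=v_iv_j$. For infinite bit strings, write $A\approx A'$ if $xa_A\mathrel E xa_{A'}$. Suppose that $A\le A'$ pointwise and $A\ne^*A'$. Then the pair $(xa_A,xa_{A'})$ again has value $s(ef)^\omega$, so

$$A\not\approx A'.\tag{1}$$

Take a DPA for $\approx$. There is a nonempty input word $\zeta=(\zeta_0,\zeta_1)$ that, from every state, enters a bottom strongly connected component (SCC) and visits all its states. It is obtained by treating the states one after another. On an input containing $\zeta$ infinitely often, the states visited infinitely often form a whole bottom SCC.

Suppose that such an input is accepted, and let $(\alpha,\beta)$ be a prefix leading into its bottom SCC. Then both $\alpha(\zeta_00)^\omega$ and $\alpha(\zeta_01)^\omega$ are $\approx$-equivalent to $\beta(\zeta_10)^\omega$. Hence they are equivalent to each other, contradicting (1). So every input containing $\zeta$ infinitely often is rejected.

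Finally, put $y_0=a_{\zeta_0\zeta_1}$ and $y_1=a_{\zeta_1\zeta_0}$. Every position at which $b$ and $b'$ differ produces an occurrence of $\zeta$. So $x,y_0,y_1$ form a tail data probe. ∎

**Lemma 2.** *Let $E$ be covered. Then $E$ has a finite data probe, or its classes are determined by finitely many instants that are constant on each class. If $E$ is not separable, it has a flag probe.*

*Proof.* Let every class meet $\mathit{Per}_p$. Define the *code* of $u$ as the length-lexicographically least finite word $\alpha v$ with $|v|=p$ and $\alpha v^\omega\mathrel E u$. Two words are equivalent exactly when their codes are equal. The code is MSO-definable from $u$, so the set of codes is regular. Take a trim deterministic automaton for this set.

Suppose that some state has two different loops $y_0,y_1$ of equal length. Then all words in $x\{y_0,y_1\}^*d$ are codes, for suitable $x,d$. By inserting copies of $y_0$, we may assume that $x$ is nonempty and $d=d'v$ with $|v|=p$. With $z=d'v^\omega$, the word $xy_bz$ has code $xy_bd$. This is a finite data probe.

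Otherwise, each state has at most one outgoing transition inside its SCC. Indeed, two such transitions would give loops $\beta,\beta'$ with $\beta\beta'\ne\beta'\beta$. A code is therefore determined by its length and by the positions at which its run takes each transition between SCCs. We use these numbers as instants, adding $1$ to each position and using $0$ for an unused transition.

If there are finitely many codes, $E$ is separable. If there are infinitely many, pumping gives a family of codes $xy_0^nd$, and hence a flag probe as above. ∎

The next lemma separates online from timed comparisons.

**Lemma 3.** *Let $\tau$ be an instant. Either $\tau$ is determined by the summary of a monitor, or there are $x,y_0,y_1,z$ and an integer $c$ such that*

$$\tau(x\,y_b\,y_1\,y_0^n\,z)=|xy_b|+c\qquad\text{for all }b\in\{0,1\}^*,\ n\in\mathbb N.$$

*Proof.* Take a DPA with state set $Q$ for the pairs $(u,0^{\tau(u)}10^\omega)$, and put $N=|Q|^2$. Let $q_j$ be its state after reading $(u[0,j),0^j)$. Consider the SCCs of the transitions whose second component is $0$. Mark position $j$ if $q_j$ and $q_{j+1}$ lie in different SCCs. This is a Mealy machine that makes fewer than $|Q|$ marks.

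Suppose that every $u$ has a mark in $[\tau(u),\tau(u)+N]$. Let the cell record the index of the first such mark and its distance from $\tau(u)$. The summary then determines $\tau(u)$.

Otherwise, some ultimately periodic $u$ has no mark in $[t,t+N]$, where $t=\tau(u)$. Let $\hat q_0\hat q_1\cdots$ be the accepting run on $(u,0^t10^\omega)$. Choose $t<i<j\le t+N+1$ with $(q_i,\hat q_i)=(q_j,\hat q_j)$. The states $q_t$ and $q_i$ lie in one SCC, so some word $\rho$, paired with zeros, leads from $q_i$ to $q_t$. Put

$$\mu=u[t,i),\quad v=u[i,j),\quad x=u[0,i),\quad z=u[i,\infty),\quad y_0=v^{|\rho\mu|},\quad y_1=(\rho\mu)^{|v|}.$$

Paired with zeros, both $y_0$ and $y_1$ loop on $q_i$.

In $xy_by_1y_0^nz$, place the $1$ at the first letter of the copy of $\mu$ that ends the displayed $y_1$. The run is in $q_t$ before this copy and in $\hat q_i$ after it. It then loops on $y_0^n$ and accepts $z$. So the claim holds with $c=|y_1|-|\mu|$. ∎

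*Proof of Theorem 2.* Part 1 follows from Lemmas 1 and 2.

A tail data probe gives uncountably many classes, so a timed $E$ is covered by Lemma 1. Lemma 2 now gives part 3.

For part 2, note that a finite data probe is also a last probe. If there is none, apply Lemma 3 to the instants from Lemma 2. If each is determined by a monitor, merging these monitors shows that $E$ is online. Otherwise, one of them satisfies the equation in Lemma 3. Since this instant is constant on classes, we obtain a last probe. ∎

## 6 Model Checking

### 6.1 Periodic Functions of Time

We encode a tuple of named numbers as a *flag word*, whose $t$th letter is the set of names with value $t$. We write $\square$ for the empty letter, and $u\oplus t$ for $u$ with one more name, placed at position $t$.

A function $g$ on flag words is *$P$-periodic* if

$$g(\alpha\,\square^{P}\beta)=g(\alpha\,\square^{2P}\beta)\quad\text{for all }\alpha,\beta.$$

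It is then also periodic for every multiple of $P$. Every ω-regular predicate is $P$-periodic for some $P$: make $\square^P$ idempotent. Conversely, a $P$-periodic predicate is ω-regular, since every finite run of blanks can be shortened to length less than $2P$.

**Lemma 4.** *Let $g$ be $P$-periodic, and define the ω-word $e_u$ by $e_u(t)=g(u\oplus t)$.*

1. *For all $\alpha,\beta$ there are $\alpha',\lambda,\beta'$ with $|\alpha'|=|\alpha|+P$ and $|\lambda|=P$ such that $e_{\alpha\square^{jP}\beta}=\alpha'\lambda^{j-2}\beta'$ for all $j\ge2$.*
2. *If $u$ is blank from position $B$ on, then $e_u(t+P)=e_u(t)$ for all $t\ge B+P$.*

*Proof.* For part 1, view $\square^{jP}$ as $j$ pieces of length $P$. If $t$ lies in $\alpha$ or in the first piece, the other $j-1$ pieces can be reduced to one without changing $g$. The same holds if $t$ lies in the last piece or in $\beta$. If $t$ lies in an inner piece, the pieces on each side of it can be reduced to one. The value then depends only on the offset of $t$ in its piece.

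For part 2, double the $P$ blanks that precede $t$. ∎

### 6.2 Online Comparisons

**Theorem 3.** *Let Γ be finite and online. Every fixed Γ-formula can be checked in exponential space. If the formula is part of the input, the problem is elementary.*

We merge the monitors for all arguments of all atoms of $\psi$, and add the truth values of the single-path formulas to the cells. This gives one monitor on traces such that $\psi$ depends only on the summaries of the $m$ paths. Let it make at most $k$ marks, and let $\mathcal O$ be its set of cells.

Let $\mathcal D$ be the reachable part of the product of

- the Mealy machine,
- a counter for its marks, called the *rank*, and
- a DPA for the union of each set $O\subseteq\mathcal O$.

We play the step games on $V=S\times Q_{\mathcal D}$, where $\mathcal D$ reads the label of a state when that state is left. Let $V_r$ be the set of vertices of rank $r$, and $v_0\in V_0$ the initial vertex. A play has *stamps* $0<t_1<\dots<t_r$, the times at which its rank increases. Each stamp is a marked position plus one. We put $t_0=0$.

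**Eliminating a Block.** Let $u$ be a flag word for the stamps of $\pi_1,\dots,\pi_{i-1}$, and let $\bar o$ list their cells. We define predicates $C_i(u,\bar o)$ by downward induction.

The predicate $C_{m+1}$ says that some traces with the given summaries satisfy $\psi$. It is ω-regular, and hence $P_0$-periodic for some $P_0$ that depends only on $\varphi$. The predicate $C_i$ applies the block $\flat_i$ to $C_{i+1}$, extending $u$ and $\bar o$ by the stamps and the cell of $\pi_i$. Thus $C_1$ is the truth value of $\varphi$.

**Lemma 5.** *Let $J=(2^{|V|}+2)!$. If $C_{i+1}$ is $P$-periodic, then $C_i$ is $PJ^{k+1}$-periodic.*

*Proof.* Fix $\bar o$ and omit it from the notation. For fixed outer stamps, $C_{i+1}$ is an ω-regular objective for $\pi_i$, so Proposition 1 applies.

Let $u$ now contain the outer stamps and the first $r$ stamps of $\pi_i$. Define $W_r(u)\subseteq V_r$ as the set of vertices from which Eve wins the rest of the step game, starting at time $t_r$. Put $W_r(u)=\emptyset$ if the stamps of $\pi_i$ in $u$ are not positive and increasing. Then $C_i(u)$ holds exactly when $v_0\in W_0(u)$.

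We express $W_r$ through $W_{r+1}$, where $V_{k+1}=\emptyset$ and $W_{k+1}=\emptyset$. For $O\subseteq\mathcal O$ and an ω-word $e$ of subsets of $V_{r+1}$, consider the following game on $V_r$.

- If move number $n$, counted from $0$, leaves $V_r$, the game stops. Eve wins if the new vertex is in $e(n)$.
- If the play stays in $V_r$ forever, Eve wins if its cell is in $O$.

Let $\mathit{Val}_O(e)$ be her winning set. With $O(u)=\{o\mid C_{i+1}(u,o)\}$ and $e_u(t)=W_{r+1}(u\oplus t)$, we have

$$W_r(u)=\mathit{Val}_{O(u)}\big(e_u[t_r+1,\infty)\big).\tag{2}$$

For $X\subseteq V_{r+1}$ and $Y\subseteq V_r$, let $F_X(Y)$ be the set of vertices in $V_r$ from which Eve can force the next vertex into $X\cup Y$. Then

$$\mathit{Val}_O(Xe)=F_X(\mathit{Val}_O(e)).\tag{3}$$

For a finite word $\lambda$, let $F_\lambda$ be the corresponding composition of these maps.

Suppose that $W_{r+1}$ and $C_{i+1}$ are $P'$-periodic. We show that $W_r$ is $JP'$-periodic, which proves the lemma by downward induction on $r$. Compare

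$$u=\alpha\square^{JP'}\beta\qquad\text{and}\qquad u'=\alpha\square^{2JP'}\beta .$$

They have the same order of stamps, and $O(u)=O(u')$. By Lemma 4,

$$e_u=\alpha'\lambda^{J-2}\beta',\qquad e_{u'}=\alpha'\lambda^{2J-2}\beta'.$$

If $r\ge1$ and $t_r$ lies in $\beta$, the two suffixes in (2) are the same suffix of $\beta'$.

Otherwise, they are $\alpha''\lambda^{J-2}\beta'$ and $\alpha''\lambda^{2J-2}\beta'$ for a suffix $\alpha''$ of $\alpha'$. The map $F_\lambda$ acts on a set of size at most $2^{|V|}$, so $F_\lambda^{J-2}=F_\lambda^{2J-2}$. By (3), $W_r(u)=W_r(u')$. ∎

The factor $J$ depends only on $V$. The lengthening period $P'$ affects the word $\lambda$, but never the set on which $F_\lambda$ acts. Consequently, all $C_i$ and all $W_r$ are periodic for

$$P=P_0\,J^{m(k+1)}.$$

For a fixed formula, this number has exponentially many bits.

**Algorithm 1.** *Evaluation of $W_r$ for block $i$. Numbers are stored in binary.*

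```
def win(i, r, u, ō):
  O    = { o | C_{i+1}(u, ō·o) }      // calls win(i+1, 0, ...) if i < m
  e(t) = win(i, r+1, u ⊕ t, ō)        // recomputed on demand; ∅ if r = k
  B    = 1 + the largest number in u  // 1 if u is blank
  Y    = Val_O( (e(B+P) ... e(B+2P-1))^ω )
  for t from B+P-1 down to t_r+1:
    Y = F_{e(t)}(Y)
  return Y
```

*Proof of Theorem 3.* Algorithm 1 is correct by (2), (3) and Lemma 4(2). We evaluate $C_{m+1}$ by shortening all runs of blanks to length less than $2P_0$.

It remains to compute $\mathit{Val}_O(\lambda^\omega)$ for $|\lambda|=P$ without storing $\lambda$. Let $\mathit{Col}$ be the set of colors of the DPA for $O$. Call $Z\subseteq V_r\times\mathit{Col}$ *enforceable from $v$* if Eve can ensure one of the following during one pass through $\lambda$:

- the play leaves $V_r$ and she wins;
- the pass ends in a vertex $v'$, the least color seen is $c$, and $(v',c)\in Z$.

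One backward sweep through $\lambda$ decides this. It stores a position and a subset of $V_r\times\mathit{Col}$.

Now form a parity game on $V_r$. At $v$, Eve picks an enforceable set $Z$. Adam picks $(v',c)\in Z$, losing if $Z$ is empty. The color $c$ is seen, and the game continues from $v'$.

Eve's winning set in this game is $\mathit{Val}_O(\lambda^\omega)$. Given a winning strategy in the new game, she concatenates the strategies that enforce the chosen sets. Given a winning strategy in the original game, she offers the set of its possible results for the next pass.

This parity game has exponential size and can be solved in exponential space. The recursion depth is $O(m(k+1))$, and each level increases the largest number by $O(P)$. So for a fixed formula, the whole computation uses exponential space.

If $\varphi$ varies, then $k$ is linear in $|\varphi|$. The automaton $\mathcal D$, the set $\mathcal O$ and the number $P_0$ arise from automata constructions of bounded nesting depth. They have elementary size, and the same algorithm is elementary. ∎

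### 6.3 Timed and Separable Comparisons

**Theorem 4.** *Let Γ be finite and timed. Every fixed HyperLTL Γ-formula is in PH. If the formula is part of the input, the problem is elementary.*

*Proof.* There is a tuple $\bar\tau$ of instants on traces whose values on the $m$ paths determine $\psi$. It includes the truth values of the single-path formulas. Let $T_i$ be the set of values of $\bar\tau$ on the paths available to block $i$. Then $\varphi$ is equivalent to a first-order sentence

$$\mathsf Q_1\bar t_1\in T_1\ \cdots\ \mathsf Q_m\bar t_m\in T_m.\ C(\bar t_1,\dots,\bar t_m),$$

where $C$ is a fixed ω-regular predicate.

The flag words of $T_i$ are accepted by a Büchi automaton with $n=O(|S|)$ states. Membership of a tuple given in binary can be decided in polynomial time, by repeatedly squaring the Boolean matrix of $\square$.

The powers of an $n\times n$ Boolean matrix are periodic from exponent $(n-1)^2+1$ on, with a period dividing $n!$ [16]. So $T_i$ is $(n^2)!$-periodic. Hence all atoms are $P$-periodic for a number $P$ with polynomially many bits.

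By Lemma 4(1), quantifying one number in a $P$-periodic predicate gives a $3P$-periodic predicate. This is because $\alpha'\lambda\beta'$ and $\alpha'\lambda^4\beta'$ contain the same letters. If the sentence has $d$ quantifiers, all its subformulas are thus $3^dP$-periodic.

By Lemma 4(2), each quantifier can be restricted to numbers at most $2\cdot3^dP$ above the largest earlier value. We obtain a fixed number of quantifiers over strings of polynomial length, followed by a polynomial-time test. If $\varphi$ varies, all these quantities are elementary. ∎

**Proposition 2.** *If Γ is separable, every fixed Γ-formula is in P, and every fixed HyperLTL Γ-formula is in NL.*

*Proof.* The body depends only on the cells of the paths, and there are constantly many cells. Eliminating the blocks from the inside out requires constantly many step games whose objectives are unions of cells. These are parity games with a fixed number of colors.

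For simple blocks, it suffices to know which cells contain an available path. These are NL questions, and NL is closed under Boolean operations. ∎

Reachability in graphs and in games gives the matching lower bounds, without any comparison.

## 7 Lower Bounds

Fix $R\in\Gamma$, an equivalence $E=E^R_j$, and a probe for $E$. By appending copies of $y_0$ to $x$, we may assume $|x|\ge2$. All reductions run in polynomial time and map an input word $w$ to a CGS. The formula never depends on $w$.

### 7.1 Programming with Probes

A *device* is a finite game between Eve and Adam. It writes a fixed number of signals, each on its own copy of $I$, and shows some auxiliary propositions. Each signal starts with $x$. Afterwards the device proceeds in *rounds* of length $|y_0|$.

A round opens with a concurrent move that determines what is written during the round. A signal may switch to $z$ at the start of a round. This takes constant memory, since $z$ is ultimately periodic.

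We build formulas from Boolean connectives, single-path LTL formulas, and the following constructs:

- $\exists\pi\in K$, which ranges over the plays of device $K$;
- $\langle\!\langle K\rangle\!\rangle\pi$, which says that Eve has a strategy in $K$ all of whose outcomes $\pi$ satisfy the subsequent formula;
- tests $f(\pi)\mathrel E f'(\pi')$.

**Lemma 6.** *Every such formula can be expressed by a fixed Γ-formula, over a two-agent CGS computable from the devices in polynomial time. If $\langle\!\langle K\rangle\!\rangle$ does not occur, all blocks are simple.*

*Proof.* Join the devices at a common initial state, where Eve selects a device. Each device shows a private proposition. The two quantifiers become blocks $\exists\exists$ and $\exists\forall$, with a conjunct requiring that the correct device is selected.

For the tests, add a device that writes arbitrary words. The initial label is fixed, so this device has one signal for each coordinate of $R$ and each possible first letter. A test quantifies universally over its plays. For every choice of first letters, it states that $R$ has the same truth value with $f(\pi)$ and with $f'(\pi')$ in coordinate $j$.

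Finally, push negations inward and move all blocks to the front. Each block constructs only its own path, so the result is a Γ-formula. ∎

Now assume a flag probe. A device *raises a flag in round $n$* by writing $xy_0^nz$ on a signal. An auxiliary proposition shows that the flag has been raised. For two raised flags, the $E$-test holds exactly when they were raised in the same round.

We represent a number by a play of a device that raises one flag in an arbitrary round. A family of relations on $\mathbb N$, indexed by $w$, is *definable* if one formula defines it over devices computable from $w$ in polynomial time.

Definable relations are closed under first-order operations. They include every relation whose flag words, cut after the largest entry, are accepted by a finite automaton computable from $w$ in polynomial time. Indeed, a device guesses an accepting run and raises the corresponding flags, which we compare with the arguments. These constructions use only simple blocks. In particular, order and successor are definable.

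**Proposition 3.** *Given a flag probe, for every level of PH some fixed HyperLTL Γ-formula is hard for that level.*

*Proof.* Consider a quantified Boolean formula with a fixed prefix of $d$ blocks and a CNF matrix. A number $a$ encodes the assignment that makes the $i$th variable true exactly when the $i$th prime divides $a$. Every assignment has such a code.

Let $\mathit{Lit}_j(c,a)$ say that clause number $c$ has a literal from block $j$ that is true under $a$. A polynomial-size automaton recognizes this relation by guessing the literal and counting. The Boolean formula is true exactly when

$$\mathsf Q_1a_1\cdots\mathsf Q_da_d\ \forall c.\ \Big(c\text{ is a clause number}\to\bigvee_j\mathit{Lit}_j(c,a_j)\Big).\qquad∎$$

### 7.2 First Occurrences Give Exponential Space

Strategic blocks can simulate a machine that scans time backward. In this subsection, we replace $y_0$ by a polynomial power of itself, uniformly in all devices. The players can then make polynomially many moves per round.

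**Lemma 7.** *Assume a flag probe. Let $\theta_1(t,\bar a),\dots,\theta_d(t,\bar a)$ be definable, where $d$ is fixed. Let $F:\{0,1\}^q\times\{0,1\}^d\to\{0,1\}^q$ be a circuit computable from $w$ in polynomial time. Put*

$$U_H=0^q,\qquad U_t=F\big(U_{t+1},\bar\theta(t,\bar a)\big)\quad(t<H).$$

*Then "the first bit of $U_0$ is $1$" is a definable relation of $(H,\bar a)$.*

*Proof.* At the start of round $t$, Eve holds a claim about one bit of $U_t$. Initially she claims that the first bit is $1$. If the claimed value is $0$, she may stop and raise a flag with the label *end*.

If she does not stop, the claim moves down the circuit. At each gate, Eve states input values that yield the claimed output, and Adam selects one of them as the new claim. If the claim reaches a bit of $U_{t+1}$, the next round begins with it. If it reaches input $\theta_i$ with value $b$, the play stops and raises the flag in round $t+1$, with label $(i,b)$.

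Eve wins if the flag is raised in some round $n$ and either

- the label is *end* and $n=H$, or
- the label is $(i,b)$, $n\le H$, and $\theta_i(n-1,\bar a)$ has value $b$.

This condition is a fixed formula.

Eve can keep a true claim true, and she then wins by round $H$. Adam can keep a false claim false before round $H$. In round $H$, a false claim has value $1$, so Eve cannot stop, and every later stop loses. ∎

We can therefore run any deterministic machine with polynomial memory and polynomial-time steps, reading definable letters at times $H-1,\dots,0$.

**Proposition 4.** *Given a flag probe, some fixed Γ-formula is EXPSPACE-hard.*

*Proof.* Take an EXPSPACE-complete language. Pad its input $w$ exponentially and apply the logspace reduction to quantified Boolean formulas [18]. The result is a formula

$$\Phi=\mathsf Q_nX_n\cdots\mathsf Q_1X_1.\ \chi$$

of exponential size, with $\chi$ in CNF. The number $n$, the type of each $\mathsf Q_i$, and the occurrences of literals in clauses are computable in space polynomial in $|w|$.

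Let $5=p_1<p_2<\cdots$ be the primes from $5$ on. Choose a polynomial $N$ such that $p_n$ and all clause numbers are below $2^N$. Call numbers below $2^N$ *small*.

*Step 1: arithmetic on small numbers.* Let $\Pi(a_1,\dots,a_c)$ be a predicate on small numbers that is computable in space polynomial in $|w|$. We show that $\Pi$ is definable, also with the additional condition that $a_1>0$ divides an arbitrary number $b$.

Quantify existentially over $H>H'$, both larger than all arguments, and run the following machine by Lemma 7. It increments a $cN$-bit counter until it sees $H'$, and then reads the counter as a guess $(g_1,\dots,g_c)$. From then on it does three things in parallel:

- It evaluates $\Pi(\bar g)$, one step per time unit.
- After seeing $a_i$, it counts the remaining time, saturating at $2^N$.
- After seeing $b$, it counts the remaining time modulo $g_1$.

It accepts if the evaluation has accepted, each count equals the corresponding $g_i$, and the residue is zero. Any guess can be produced by choosing $H-H'$, and a large $H'$ leaves enough time for the evaluation. This proves the claim.

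*Step 2: digits.* Let $M_i=p_1\cdots p_i$, with $M_0=1$. For $i\le n$, the relation $M_i\mid t$ is definable, since it says that $p_j\mid t$ for all $1\le j\le i$.

Every $t<M_n$ has a unique expansion

$$t=\sum_{i=1}^n d_i(t)\,M_{i-1},\qquad 0\le d_i(t)<p_i.$$

Let $s$ be the largest multiple of $M_i$ with $s\le t$. Then $d_i(t)$ is the number of multiples of $M_{i-1}$ in $(s,t]$. So "$d_i(t)=c$" is a definable relation of $(i,t)$ for each $c\le4$.

*Step 3: an expression laid out in time.* For an assignment $\sigma$ to $X_{i+1},\dots,X_n$, we define a word $G_i(\sigma)$ of length $M_i$. The word $G_0(\sigma)$ is the truth value of $\chi$ under $\sigma$. For $i>0$, the word $G_i(\sigma)$ has $p_i$ pieces of length $M_{i-1}$. The first five are

$$\texttt{(}\qquad G_{i-1}(\sigma[X_i\mapsto0])\qquad\circ_i\qquad G_{i-1}(\sigma[X_i\mapsto1])\qquad\texttt{)}$$

where single symbols are followed by blanks. The connective $\circ_i$ is $\vee$ if $\mathsf Q_i=\exists$ and $\wedge$ otherwise. The remaining pieces are blank. Thus $G_n$ is a Boolean expression of nesting depth $n$ whose value is that of $\Phi$.

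Its letter at position $t$ is definable. If all digits of $t$ are in $\{1,3\}$, the letter is the value of $\chi$ when $X_i$ is true exactly for $d_i(t)=3$. We express this by saying that every clause contains a true literal.

Otherwise, let $i$ be the largest index with $d_i(t)\notin\{1,3\}$. If $M_{i-1}\mid t$ and $d_i(t)$ is $0$, $2$ or $4$, the letter is the opening bracket, $\circ_i$, or the closing bracket, respectively. In all other cases it is blank.

*Step 4: evaluation.* A machine reads $G_n$ from right to left and stores the last truth value it has read. On reading $\vee$ with stored value $1$, or $\wedge$ with stored value $0$, it skips to the opening bracket of the current subexpression. For this it uses an $N$-bit depth counter.

By induction, after reading a subexpression that is not being skipped, the machine stores its value. The number $M_n$ is definable as the least positive $t$ with $M_n\mid t$. Lemma 7 with $H=M_n$ therefore defines the truth of $\Phi$. ∎

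### 7.3 Last Occurrences and Data Give Towers

Both non-elementary bounds use one yardstick construction. Let $\mathit{Dist}_T(s,t)$ mean $t=s+T$, where $T\ge3$ may depend on $w$. Let $\mathit{In}_\sigma(t,H)$ say that $w$ has letter $\sigma$ at position $H-t$.

Consider a fixed deterministic Turing machine on a tape of $T-1$ cells with marked end cells. It starts on $w$ or on the blank tape. Write its configurations one after another, each preceded by $\#$, repeating a halting configuration forever. This gives a word $\gamma$ over a fixed alphabet. For a fixed function $\delta$,

$$\gamma(j)=\delta\big(\gamma(j-T-1),\ \gamma(j-T),\ \gamma(j-T+1)\big)\qquad(j>T).\tag{4}$$

Let $\mathit{Hist}_\lambda(H,t)$ say that $t\le H$ and $\gamma(H-t)=\lambda$. Its *initial part*, where $H-t\le T$, is first-order definable from $<$, $\mathit{Dist}_T$ and the $\mathit{In}_\sigma$.

Suppose that a logic can define $\mathit{Hist}$ from $\mathit{Dist}_T$. Run a binary counter on the blank tape until it overflows, and let $T'$ be the first position of $\gamma$ that contains the halting state. Then $T'\ge T\cdot2^{T-1}\ge2^T$. Moreover, $\mathit{Dist}_{T'}(s,t)$ holds exactly when $s$ is the largest number with $\mathit{Hist}_\lambda(t,s)$ for a halting symbol $\lambda$.

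Starting from $T=|w|+3$, we repeat this step $h$ times and obtain a distance of at least $\exp_h(|w|)+3$. By padding, some $h$-EXPSPACE-complete language is decidable in space $\exp_h(|w|)$. A word $w$ belongs to it exactly when

$$\exists H\,\exists t.\ \mathit{Hist}_\lambda(H,t)\text{ for some accepting symbol }\lambda,\tag{5}$$

where $\mathit{Hist}$ now refers to the machine for this language. For fixed $h$, this is a fixed sentence. It remains to define $\mathit{Hist}$.

**Proposition 5.** *Given a last probe, for every $h$ some fixed Γ-formula is $h$-EXPSPACE-hard.*

*Proof.* The words $x$, $y_0$ and $y_1z$ form a flag probe. So we can use numbers, and both $\mathit{Dist}_{|w|+3}$ and the $\mathit{In}_\sigma$ are definable by automata.

Suppose that a play $\pi$ writes $xy_bz$, where $b$ contains a $1$. We can test whether the last $1$ of $b$ is in round $s$. For this, a helper device writes any word $xy_{b'}z$ and raises a flag at the last $1$ of $b'$. We require a terminating helper play whose word is $E$-equivalent to that of $\pi$ and whose flag is at $s$. If the last $1$ of $b$ is at $s$, we take $b'=b$. The converse is the defining property of a last probe.

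We now define $\mathit{Hist}_\lambda(H,t)$ from $\mathit{Dist}_T$ by a game. Eve holds a claimed symbol, initially $\lambda$. In each round she either waits, writing $y_0$, or announces an *arrival*. With an arrival she submits one of two certificates:

- the declaration *initial*;
- a triple that $\delta$ maps to the claimed symbol.

Adam may challenge the timing of the arrival, which stops the play. Accepting the declaration *initial* also stops the play. If he accepts a triple, he selects one of its entries as the new claim, and the device writes $y_1$. The device remembers $\epsilon=1,0,-1$ for the first, second, or third entry, respectively.

When the play stops in round $n$, a flag is raised and the signal switches to $z$. Eve wins exactly in the following cases:

1. Her first arrival was challenged, and $n=t$.
2. A later arrival was challenged, and $n=s+T+\epsilon$, where $s$ is the last round in which $y_1$ was written.
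3. The declaration *initial* was accepted, $0\le H-n\le T$, and the claimed symbol is $\gamma(H-n)$.

This condition is a fixed formula.

If the original claim is true, Eve arrives on time and submits true certificates, declaring *initial* as soon as possible. By (4), her claims stay true. Her arrival times increase and stay at most $H$, so she wins.

If the original claim is false, Adam challenges exactly the arrivals that are not on time. He maintains that the claim is false or that its position exceeds $H$:

- At a position $s$ with $H-s>T$, he selects a false entry, which exists by (4).
- At any other position, he selects $\epsilon=1$, which leads beyond $H$.

Eve then cannot win. So $\mathit{Hist}$ is definable, and (5) gives the result. ∎

**Proposition 6.** *Given a data probe, for every $h$ some fixed HyperLTL Γ-formula is $h$-EXPSPACE-hard.*

*Proof.* In MSO, we define $\mathit{Hist}_\lambda(H,t)$ by quantifying over a labeling of $[0,H]$ that has the correct initial part and satisfies (4). All auxiliary quantifiers can be bounded by $H$. So (5) holds over $\mathbb N$ exactly when it holds in some finite initial segment.

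The basic relations $\mathit{Dist}_{|w|+3}$ and $\mathit{In}_\sigma$ have deterministic automata of polynomial size. Put (5) in prenex form, encoding numbers as singleton sets. We obtain a fixed prefix and a polynomial-size automaton $\mathcal A_w$ such that $w$ is accepted exactly when, for some $n\ge1$,

$$\mathsf Q_1X_1\in\{0,1\}^n\cdots\mathsf Q_dX_d\in\{0,1\}^n.\quad\mathcal A_w\text{ accepts }(X_1,\dots,X_d).\tag{6}$$

We use devices with tracks $0,\dots,d$. Each track is a signal that writes bits using $y_0$ and $y_1$. One device writes the bits freely, and another also runs $\mathcal A_w$ on tracks $1,\dots,d$. We quantify $\exists\pi_0\,\mathsf Q_1\pi_1\cdots\mathsf Q_d\pi_d$ over the first device and then $\exists\pi$ over the second. We require track $i$ of $\pi$ to be $E$-equivalent to track $i$ of $\pi_i$, for all $0\le i\le d$.

*Finite data probe.* A play stops all its tracks after a common number $n\ge1$ of rounds, and track $0$ carries $0^n$. We restrict all quantifiers to plays that stop. The $E$-test is then equality of bit strings. We also restrict each $\pi_i$ to agree with $\pi_0$ on track $0$, and require that $\mathcal A_w$ accepts on $\pi$. The formula now states that (6) holds for some $n$.

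*Tail data probe.* We require track $0$ of $\pi_0$ to contain infinitely many $1$s. They cut time into segments, each starting at a $1$. The second device restarts $\mathcal A_w$ at every $1$ of its own track $0$. An LTL formula requires it to accept all but finitely many segments.

The $E$-test holds for equal tracks and implies $=^*$. Hence the innermost quantifier holds exactly when $\mathcal A_w$ accepts almost all segments of the tracks supplied by $\pi_0,\dots,\pi_d$.

A track can be chosen independently on different segments. So both $\exists$ and $\forall$ commute with "on almost all segments". The formula therefore says that there is a segmentation in which almost every segment length satisfies (6). This holds exactly when some length satisfies (6). ∎

### 7.4 Completing the Classification

*Proof of Theorem 1.* The upper bounds are Theorems 3 and 4 and Proposition 2. Reachability gives the lower bounds in the first row. In the other rows, Theorem 2 provides a probe, and Propositions 3–6 give the lower bounds.

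To decide whether an equivalence $E$ belongs to one of the three classes, we run two searches. The first enumerates witnesses of membership: partitions, monitors, or tuples of instants. The second enumerates refuting probes:

- any probe, for the separable class;
- a last probe or a data probe, for the online class;
- a data probe, for the timed class.

The correctness of each candidate is an MSO sentence and can be decided. By Theorem 2, one search succeeds.

They cannot both succeed. Every probe yields infinitely many classes, which settles the separable case. In the other two cases, our bounds for $\Gamma=\{E\}$ would place a 2-EXPSPACE-hard problem in EXPSPACE, contradicting the space hierarchy theorem. ∎

*Proof of Corollary 1.* Composing an ω-regular partition or an instant with an LTL-defined signal gives an object of the same kind. So Theorem 4 and Proposition 2 still apply, as do all lower bounds. It remains to treat HyperSL[SPE] when Γ is timed but not separable. In this case there is a flag probe.

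The proof of Proposition 5 uses the last probe only to obtain numbers and to read the last round in which a triple was accepted. Let the device instead show a proposition $\mathit{mark}$ at the start of each such round. It writes $xy_0^\omega$ on one signal, and writes $z$ on another signal, restarting at every mark.

Define a new signal that follows the first one where $\mathsf X\mathsf F\,\mathit{mark}$ holds and the second one elsewhere. If the last mark is in round $s$, this signal is $xy_0^sz$. That is a flag raised in round $s$, so the proof goes through. ∎

## 8 Conclusion and Future Work

We have classified the fragments of HyperSL[SPE] and HyperLTL that are generated by finite sets of ω-regular comparisons over propositional signals. For path quantifiers, unbounded alternation is elementary exactly when paths are compared through boundedly many points in time. For strategic quantifiers, these points must also be recognizable when they occur. A point that can be revised lets two players follow an arbitrarily long chain of claims, and this brings back the tower of exponentials.

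Several questions remain. When the formula is part of the input, we have separated elementary from non-elementary cases, but have not determined the exact elementary complexities. Restricting the polarity of comparisons may yield fragments that are easier than our Boolean-closed ones. Finally, we have not implemented the algorithms. The proof of Theorem 4 gives a complete reduction to quantified Boolean formulas, of polynomial size for each fixed timed HyperLTL formula, and is a natural place to start.

## References

[1] P. Austin, S. Bose, P. Totzke. Parity games on temporal graphs. FoSSaCS 2024.

[2] R. Beutner, B. Finkbeiner. HyperATL\*: A logic for hyperproperties in multi-agent systems. *Logical Methods in Computer Science*, 2023.

[3] R. Beutner, B. Finkbeiner. Hyper Strategy Logic. AAMAS 2024. arXiv:2403.13741.

[4] B. Bonakdarpour, B. Finkbeiner. The complexity of monitoring hyperproperties. CSF 2018.

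[5] V. Bruyère, C. Grandmont, J.-F. Raskin. Games with ω-automatic preference relations. arXiv:2503.04759, 2025.

[6] J.-Y. Cai, M. Furst. PSPACE survives constant-width bottlenecks. *International Journal of Foundations of Computer Science*, 1991.

[7] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM*, 1981.

[8] K. Chatterjee, L. Doyen. Computation tree logic for synchronization properties. ICALP 2016. arXiv:1604.06384.

[9] M. Clarkson, B. Finkbeiner, M. Koleini, K. Micinski, M. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.

[10] B. Finkbeiner, M. Rabe, C. Sánchez. Algorithms for model checking HyperLTL and HyperCTL\*. CAV 2015.

[11] Ł. Kaiser, S. Rubin, V. Bárány. Cardinality and counting quantifiers on omega-automatic structures. STACS 2008. arXiv:0802.2866.

[12] N. Lynch. Log space recognition and translation of parenthesis languages. *Journal of the ACM*, 1977.

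[13] C. Mascle, M. Zimmermann. The keys to decidable HyperLTL satisfiability: Small models or very simple formulas. CSL 2020.

[14] D. Perrin, J.-É. Pin. *Infinite Words*. Elsevier, 2004.

[15] M. Rabe. *A Temporal Logic Approach to Information-Flow Control*. PhD thesis, Saarland University, 2016.

[16] Š. Schwarz. On a sharp estimation in the theory of binary relations on a finite set. *Czechoslovak Mathematical Journal*, 1970.

[17] L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[18] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.

[19] A. Szilard, S. Yu, K. Zhang, J. Shallit. Characterizing regular languages with polynomial densities. MFCS 1992.
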